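# Calibration via Pooling

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A forecaster facing an arbitrary sequence can keep its errors nearly uncorrelated with each of finitely many test functions. The best general bounds grow as the square root of the weight that a test has received. We give a deterministic algorithm that keeps such a bound on every sequence, and beats it by a power of the horizon $T$ when the frequently used tests overlap in a simple way. In particular, if each round lies in at most $k$ subsequences, then the bias on every subsequence is at most $T^{(1-3^{1-k})/2}$, up to logarithmic factors. We show that this exponent is optimal among forecasters that keep the square root bound, and we determine its price in square loss.**

## I. Introduction

In each round $t$, a forecaster is shown $d$ continuous *test functions* $f_{t,1},\dots,f_{t,d}:[0,1]\to[0,1]$. It announces $\widehat y_t\in[0,1]$ and then observes $y_t\in[0,1]$. Both the tests and the outcomes may be chosen by an adversary. Write $a_{t,i}=f_{t,i}(\widehat y_t)$ and $r_t=\widehat y_t-y_t$. The *calibration error* and the *weight* of test $i$ are

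$$R_i=\sum_{t=1}^T a_{t,i}r_t,\qquad \tau_i=1+\sum_{t=1}^T a_{t,i}^2 .$$

The basic example has inputs $x_t\in\{0,1\}^d$ and $f_{t,i}\equiv x_{t,i}$. Then $R_i$ is the bias on the subsequence where $x_{t,i}=1$.

The main theorem of [Foster and Kakade(2006)] says that a variant of ridge regression achieves

$$|R_i|\le 2\sqrt{\tau_i(d+1)\ln(T+1)}. \tag{1}$$

Later work improved the dependence on $d$. Exponential weights gives $O(\sqrt{T\ln d})$ (see [Gupta et al.(2022)], and [Lu et al.(2026)] for continuous tests). [Noarov et al.(2023)] obtain the square root of $\sum_t a_{t,i}$, up to logarithms. The reduction of [Farina and Perdomo(2026)], applied to a second-order experts algorithm such as that of [Koolen and van Erven(2015)], has leading term $\sqrt{\tau_i(\ln d+\ln\ln T)}$.

All of these bounds are of order at least $\sqrt T$ for a test that is in constant use. In general this is unavoidable, even for affine tests [Ji and Gu(2026)]. Yet on disjoint subsequences the bias can be kept below $1$, by forecasting $0$ when the current bias is positive and $1$ otherwise. Suppose now that each round lies in at most $k$ subsequences, as when $x_t$ encodes $k$ categorical attributes. Treating each intersection separately gives bias $O(d^{k-1})$, which is of no help once $d^{k-1}\ge\sqrt T$. We show that $\sqrt T$ can still be beaten, with only a logarithmic dependence on $d$.

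The relevant structure makes sense for general tests. Call test $i$ *active* in round $t$ if $f_{t,i}\not\equiv0$, and let $n_{t,i}$ count its active rounds up to and including $t$. Call round $t$ **$(k,n)$-sparse** if the active tests with $n_{t,i}>n$ number at most $k$ and are all the same function in that round. The other tests may be arbitrary, and there may be any number of them.

With $\gamma=3^{1-k}$, our main result is

$$|R_i|\le\sqrt{\sigma_i}\left(1+\tfrac34\sqrt{\ln d+2\ln\log_2(8\sigma_i)}\right), \tag{2}$$

where

$$\sigma_i=\min\Big\{\tau_i,\ \ \widetilde O\big(T^{1-\gamma}n^{\gamma}\big)+\sum_{t\text{ not }(k,n)\text{-sparse}}a_{t,i}^2\Big\}$$

and $\widetilde O$ hides logarithmic factors. A single algorithm achieves this on every sequence, for all $T$, $k$ and $n$ at once. The bound is never worse than (1). The case $\sigma_i=\tau_i$ is the known rate, and we do not claim it as new. The improvement is that all the sparse rounds together, even if there are $T$ of them, cost only as much as $\widetilde O(T^{1-\gamma}n^\gamma)$ ordinary rounds. We prove a matching lower bound.

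The closest earlier results below $\sqrt T$ concern balancing games, in which a player chooses a sign for each arriving vector [Spencer(1977)], [Bárány(1979)]. For online edge orientation, the analogue of overlap $k=2$, the largest imbalance is of order $T^{1/3}$. The lower bound is due to [Ajtai et al.(1998)] and the upper bound to [Bansal et al.(2026)]. Our result covers every $k$, allows tests that depend on the forecast, and retains a square root bound for each test. Sparse vectors have also been studied under oblivious and random arrivals [Altschuler and Tikhomirov(2026)], [Wengiel(2026)], whereas our bounds are deterministic and hold for every sequence.

Section II recalls the tools we need from defensive forecasting. Section III gives the algorithm, the main theorem and the lower bound. Section IV treats subsequences and the square loss, and Section V discusses the limits of the result.

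## II. Defensive Forecasting

A defensive forecaster chooses a prediction under which a potential cannot increase, whatever the outcome [Vovk et al.(2005)]. We use the following form of the usual existence argument.

**Lemma 2.1:** Let $F:[0,1]^2\to\mathbb R$ be continuous in its first argument and convex in its second. Suppose that $F(0,0)\le0$, $F(1,1)\le0$, and $\min\{F(p,0),F(p,1)\}\le0$ for every $p$. Then some $p$ has $F(p,y)\le0$ for all $y\in[0,1]$.

*Proof:* Bisect $[0,1]$ repeatedly, keeping $F(\cdot,0)\le0$ at the left endpoint and $F(\cdot,1)\le0$ at the right endpoint. The midpoint can always replace one of the two. Both inequalities hold at the limit point, and convexity covers the other outcomes. ■

We verify the last hypothesis by drawing the outcome at random. If $Y$ is Bernoulli with mean $q$, then the lemma of [Hoeffding(1963)] gives, for all real $\mu$,

$$\mathbb E\,e^{\mu(p-Y)}\le\exp\big(\mu(p-q)+\mu^2/8\big). \tag{3}$$

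The standard choice is $q=p$. We will move $q$ slightly away from $p$.

## III. Calibrating with Test Functions

Two observations drive the algorithm. First, tests that coincide in a round can record that round's error in one shared total, which we call a *pool*. Second, one total per round can be steered toward zero, provided that the other active tests absorb a small bias, which we call a *toll*.

A frequently used test cannot afford to keep paying tolls, so it should be pooled. But its error is a sum over all the pools that contain it, so pools must be few. The thresholds below balance these two costs.

We also let the user supply a continuous *reference forecast* $z_t:[0,1]\to[0,1]$ in each round, and a parameter $\rho\in[0,1]$. Our square loss will exceed that of $z_t(\widehat y_t)$ by at most $2T^\rho$. A reader interested only in calibration may take $z_t\equiv1/2$ and $\rho=1$.

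### A. A Pooled Forecasting Algorithm

*Epoch* $\ell\ge1$ consists of the rounds $2^{\ell-1}\le t<2^\ell$. A *class* is a pair $c=(\ell,b)$ with $b\in\{0,\dots,\ell-1\}$. Its thresholds are

$$W=\ell2^\ell,\qquad\theta_1=2^b,\qquad\theta_{m+1}=\theta_m^3/W^2\quad(m\ge1),\qquad\theta_0=2^{12}\ell^8\theta_1 .$$

Since $\theta_1\le W/2$, we have $\theta_{m+1}\le\theta_m/4$. Hence $\theta_k\ge1$ implies $k\le\ell$.

A *pool* $A=(c;i_1,\dots,i_m)$ is a class together with a list of $m\ge1$ distinct tests. Its *rate* is $\eta_A=(\ell^3\theta_m)^{-1/2}$. Algorithm 1 uses at most one pool in each round. The tests in that pool are called *pooled* in that round, and they equal a common function $g_t$. We write $\eta_t$ for the pool's rate, and set $\eta_t=0$ and $g_t\equiv0$ if no pool is used. The pooled tests are taken from a set called the *core*, which is defined in Step 1.

The algorithm keeps the following totals, all initially zero.

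- Summing over the rounds in which $i$ is not pooled,
$$S_i=\sum a_{t,i}r_t,\qquad u_i=\sum a_{t,i}^2,\qquad D_i=\tfrac18\sum\eta_t\,g_t(\widehat y_t)\,a_{t,i}.$$
The last of these is the toll.
- $v_{c,i}$ is the sum of $a_{t,i}^2$ over the rounds of class $c$ in which $i$ is in the core but not pooled. Thus $\sum_c v_{c,i}\le u_i$.
- $P_A$ is the sum of $g_t(\widehat y_t)r_t$ over the rounds that use pool $A$.
- $G=\sum_t\big[r_t^2-(z_t(\widehat y_t)-y_t)^2\big]$ and $H=\sum_t\eta_t^2$.

By construction,

$$R_i=S_i+\sum_{A\ni i}P_A. \tag{4}$$

For $j\ge1$ let $\Lambda_j=\ln(4dj(j+1))$ and $\lambda_j=2^{2-j}\sqrt{\Lambda_j}$. Writing $\ell(A)$ for the epoch of $A$, the potential is

$$\Phi=\sum_{i=1}^d\sum_{j\ge1}\sum_{\pm}\frac{\exp(\pm\lambda_jS_i-\lambda_jD_i-\lambda_j^2u_i/8)}{2dj(j+1)}+\frac12e^{G-H/32}+\sum_A4^{-\ell(A)}\big(\cosh(\eta_AP_A)-1\big).$$

Apart from the corrections $D_i$ and $H$, the first two parts are standard. The first is a mixture of Hoeffding supermartingales, as in [Chernov and Vovk(2010)]. The second competes with an expert who sees our forecast, as in [Vovk(2007)]. The third part subtracts no variance term, and this is what allows errors below the square root.

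> **Algorithm 1: Pooled Forecasting**
>
> **Input:** In round $t$, the tests $f_{t,1},\dots,f_{t,d}$ and the reference $z_t$.
>
> **Output:** In round $t$, a forecast $\widehat y_t\in[0,1]$.
>
> **for** $t=1,2,\dots$, with $\ell$ the epoch of $t$, **do**
>
> 1. Find the smallest $b$ such that, in class $c=(\ell,b)$, there is a $k_t\ge1$ for which $\theta_{k_t}\ge t^{1-\rho}$ and the round is $(k_t,\theta_{k_t})$-sparse. Assign the round to $c$, and take the smallest such $k_t$. The *core* is the set of active tests with $n_{t,i}>\theta_{k_t}$. If there is no such $b$, the round has no class, core or pool; go to Step 3.
> 2. List the core as $i_1,i_2,\dots$ in decreasing order of $v_{c,i}$, breaking ties by index. Let $i_1,\dots,i_m$ be the longest prefix with $v_{c,i_j}>\theta_{j-1}$ for all $j\le m$. If $m\ge1$, use the pool $(c;i_1,\dots,i_m)$.
> 3. Predict a value $\widehat y_t$ for which $\Phi$ increases by at most $4^{-\ell}$, whatever $y_t\in[0,1]$ is.
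> 4. Observe $y_t$ and update the totals.

In a round that has a class, $m\le k_t\le\ell$. Hence $\theta_m\ge t^{1-\rho}\ge1$ and $\eta_t\le1$. Moreover, at the start of the round every active test $i$ that is not pooled satisfies

$$v_{c,i}\le\theta_m\ \text{ if $i$ is in the core},\qquad n_{t,i}\le\min\{\theta_1,\theta_m\}\ \text{ otherwise}. \tag{5}$$

The first inequality follows from the ordering and the maximality of $m$. The second follows from $n_{t,i}\le\theta_{k_t}$.

Step 3 can be carried out by the bisection of Lemma 2.1, as the next proof shows.

**Theorem 3.1:** The forecast required in Step 3 always exists.

*Proof:* Let $F(p,y)$ be the change in $\Phi$ under forecast $p$ and outcome $y$, minus $4^{-\ell}$. The $\lambda_j$ are bounded, so the series converges uniformly and $F$ is continuous. Every exponent is affine in $y$, so $F$ is convex in $y$. If $y=p$, then no term of $\Phi$ increases, so $F(0,0)\le0$ and $F(1,1)\le0$.

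Now fix $p$ and put $\delta=\eta_tg_t(p)\in[0,1]$. Let $s=-1$ if a pool $A$ is used and $P_A<0$, and let $s=1$ otherwise. Let $q$ be the point of $[0,1]$ nearest to $p+s\delta/8$. Draw a Bernoulli $Y$ with mean $q$, and put $r=p-Y$. By (3),

$$\mathbb E\,e^{\mu r}\le\exp\big(|\mu|\delta/8+\mu^2/8\big). \tag{6}$$

We take the three parts of $\Phi$ in turn.

If $i$ is pooled, its terms in the first part do not change. Otherwise apply (6) with $\mu=\pm\lambda_jf_{t,i}(p)$. The right side is cancelled exactly by the increments of $D_i$ and $u_i$. So the first part does not increase in expectation.

With $\Delta=p-z_t(p)$, the increment of $G$ is $2\Delta r-\Delta^2$. By (6),

$$\mathbb E\,e^{2\Delta r-\Delta^2}\le e^{|\Delta|\delta/4-\Delta^2/2}\le e^{\delta^2/32}\le e^{\eta_t^2/32}.$$

So the second part does not increase in expectation.

Finally, suppose that pool $A$ is used. We claim that $\mathbb E\,e^{s\delta r}\le1$. If $q=p+s\delta/8$, this is (3). Otherwise either $s=1$ and $Y=1$ surely, or $s=-1$ and $Y=0$ surely, and in both cases $sr\le0$. Also $\mathbb E\,e^{-s\delta r}\le e^{1/4}<2$ by (6). With $x=\eta_A|P_A|$ it follows that

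$$\mathbb E\cosh(\eta_AP_A+\delta r)=\mathbb E\cosh(x+s\delta r)\le\tfrac12e^x+e^{-x}\le\cosh x+\tfrac12 .$$

So the third part increases by at most $4^{-\ell}$ in expectation.

Hence $\mathbb E\,F(p,Y)\le0$, and Lemma 2.1 applies. ■

### B. Convergence Rates

Fix $T$. Unless stated otherwise, totals now refer to their values after round $T$.

**Corollary 3.2:** The excess square loss satisfies $G\le2T^\rho$. Every pool $A$ of size $m$ in epoch $\ell$ satisfies $|P_A|\le3\ell^{5/2}\sqrt{\theta_m}$. For every test $i$ and every $\sigma\ge\max\{1,u_i\}$,

$$|S_i|\le D_i+\tfrac34\sqrt{\sigma\big(\ln d+2\ln\log_2(8\sigma)\big)}.$$

*Proof:* Initially $\Phi=3/2$, and the permitted increases sum to $\sum_\ell2^{\ell-1}4^{-\ell}=1/2$. All terms of $\Phi$ are nonnegative, so each is at most $2$.

The second part gives $G\le\ln4+H/32$. We have $\eta_t^2\le\ell^{-3}T^\rho/t$, and $\sum1/t\le1$ within each epoch. So $H\le2T^\rho$, and therefore $G\le2T^\rho$.

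The third part gives $e^{\eta_A|P_A|}\le2+4^{\ell+1}\le e^{3\ell}$, which is the bound on $P_A$.

The first part gives, for every $j\ge1$,

$$|S_i|-D_i\le\frac{\Lambda_j}{\lambda_j}+\frac{\lambda_j\sigma}8=\sqrt{\Lambda_j}\left(\frac{2^j}4+\frac{\sigma}{2\cdot2^j}\right).$$

Choose $j$ with $\sqrt\sigma<2^j\le2\sqrt\sigma$. The bracket is then at most $\frac34\sqrt\sigma$, and $4j(j+1)\le(2j+1)^2\le\log_2^2(8\sigma)$. ■

Since $\eta_t\to0$, the same proof gives $G\le o(T)$ even when $\rho=1$.

The next lemma bounds both costs of pooling in terms of the weight that a test receives while it is *not* pooled.

**Lemma 3.3:** For every test $i$, we have $D_i+\sum_{A\ni i}|P_A|\le\sqrt{u_i}$.

*Proof:* Epoch $\ell$ has $\ell$ classes, and $\sum_\ell\ell^{-2}<1.3^2$. So Cauchy–Schwarz gives

$$\sum_{c=(\ell,b)}\ell^{-3/2}\sqrt{v_{c,i}}\le1.3\sqrt{u_i}. \tag{7}$$

*Tolls paid in the core.* Consider a round that uses a pool, in which $i$ is in the core but not pooled. Then $g_t(\widehat y_t)=a_{t,i}$. The counter $v_{c,i}$ moves from some $v$ to $v'=v+a_{t,i}^2$, where $v\le\theta_m$ by (5) and $v'\le2\theta_m$. Hence

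$$\eta_ta_{t,i}^2=\eta_t(\sqrt{v'}+\sqrt v)(\sqrt{v'}-\sqrt v)\le3\ell^{-3/2}(\sqrt{v'}-\sqrt v).$$

Telescoping within each class and using (7), these rounds contribute at most $3.9\sqrt{u_i}$ to $8D_i$.

*Tolls paid outside the core.* If a pool is used and $i$ is active outside the core, then $\eta_t^2\le1/(\ell^3n_{t,i})$ by (5). Within epoch $\ell$ these $n_{t,i}$ are distinct positive integers below $2^\ell$, so their reciprocals sum to at most $\ell$. The sum of $\eta_t^2$ over all such rounds is therefore below $1.3^2$. By Cauchy–Schwarz they contribute at most $1.3\sqrt{u_i}$ to $8D_i$. Altogether $D_i\le0.65\sqrt{u_i}$.

*Pools.* Fix a class $c$. It has at most $2^{\ell-1}$ rounds, each with at most $\ell$ core tests, so $\sum_{i'}v_{c,i'}\le W/2$. Thus, for each $\nu\ge0$, at most $N_\nu=W/(2\theta_\nu)$ tests ever have a counter above $\theta_\nu$ in this class.

Consider the pools of class $c$ and size $m$ that were used and have $i$ in position $j$. If there are any, then $v_{c,i}>\theta_{j-1}$, and so $\theta_{j-1}\le\sqrt{\theta_0v_{c,i}}$. By Step 2, their number is at most

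$$\frac{N_0N_1\cdots N_{m-1}}{N_{j-1}}=\frac{\theta_{j-1}}{\theta_0}\prod_{\nu=1}^{m-1}\frac W{2\theta_\nu}=\frac{\theta_{j-1}}{\theta_0}\,2^{1-m}\sqrt{\frac{\theta_1}{\theta_m}},$$

where we used $W/\theta_\nu=\sqrt{\theta_\nu/\theta_{\nu+1}}$ for $\nu\ge1$. By Corollary 3.2, the sum of $|P_A|$ over these pools is at most

$$3\ell^{5/2}\,2^{1-m}\sqrt{\theta_1/\theta_0}\,\sqrt{v_{c,i}}=\tfrac3{64}\,2^{1-m}\,\ell^{-3/2}\sqrt{v_{c,i}}.$$

Sum over $j\le m$ and over $m$, using $\sum_m m2^{1-m}=4$. Then sum over classes, using (7). This gives $\sum_{A\ni i}|P_A|\le0.25\sqrt{u_i}$. ■

It remains to show that sparse rounds add little to $u_i$.

**Lemma 3.4:** Let $k\ge1$ be an integer, let $n\ge T^{1-\rho}$, and put $\gamma=3^{1-k}$. The $(k,n)$-sparse rounds contribute to $u_i$ at most

$$\Gamma=2^{17}\log_2^{10}(2T)\;T^{1-\gamma}n^\gamma .$$

*Proof:* Put $J=\log_2(2T)$ and $Z=2JT^{1-\gamma}n^\gamma$. Let $t\le T$ be a $(k,n)$-sparse round in epoch $\ell$, and put $X=W^{1-\gamma}n^\gamma$. Since $\ell\le J$ and $W\le2JT$, we have $1\le X\le Z$.

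If $X>2^{\ell-1}$, then $t<2Z$. Such rounds contribute at most $2Z$.

Otherwise $b=\lceil\log_2X\rceil$ lies in $\{0,\dots,\ell-1\}$. For this $b$,

$$\theta_k=W(\theta_1/W)^{1/\gamma}\ge n\ge t^{1-\rho},$$

and so the round is $(k,\theta_k)$-sparse. Step 1 takes the smallest possible $b$, so it assigns the round to a class with $\theta_1\le2Z$.

If $i$ is active outside the core of such a round, then $n_{t,i}\le2Z$ by (5). These rounds contribute at most another $2Z$.

The remaining contribution is at most the sum of $v_{c,i}$ over the classes with $\theta_1\le2Z$. By (5), $v_{c,i}\le\theta_0+1\le2^{13}J^8\theta_1$. The relevant values of $\theta_1$ sum to at most $4Z$ in each epoch, and there are at most $J$ epochs. The total is therefore at most $4Z+2^{15}J^9Z\le\Gamma$. ■

These pieces combine into the main theorem.

**Theorem 3.5:** Run Algorithm 1 with any $\rho\in[0,1]$, on any sequence of continuous tests with values in $[0,1]$ and any outcomes in $[0,1]$. For every $T\ge1$, every test $i$, every integer $k\ge1$ and every $n\ge T^{1-\rho}$, put $\gamma=3^{1-k}$ and

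$$\sigma_i=\min\Big\{\tau_i,\ \ 2^{17}\log_2^{10}(2T)\,T^{1-\gamma}n^\gamma+\sum_{\substack{t\le T\\ t\text{ not }(k,n)\text{-sparse}}}f_{t,i}^2(\widehat y_t)\Big\}.$$

Then

$$\left|\sum_{t=1}^Tf_{t,i}(\widehat y_t)(\widehat y_t-y_t)\right|\le\sqrt{\sigma_i}\left(1+\tfrac34\sqrt{\ln d+2\ln\log_2(8\sigma_i)}\right)\le2\sqrt{\sigma_i(d+1)\ln(T+1)}.$$

In addition, the square loss exceeds that of the reference forecast by at most $2T^\rho$.

*Proof:* Lemma 3.4 and the definition of $\tau_i$ give $\sigma_i\ge\max\{1,u_i\}$. The first inequality now follows from (4), Corollary 3.2 and Lemma 3.3. The loss bound is part of Corollary 3.2.

For the second inequality, put $x=(d+1)\ln(T+1)$. Since $\sigma_i\le T+1$, we have $\log_2(8\sigma_i)\le(T+1)^2$. Also $\ln d\le2(d-1)\ln(T+1)$. So the bracket is at most $1+\frac34\sqrt{2x}$, which is at most $2\sqrt x$ because $x\ge2\ln2$. ■

For an example with tests that depend on the forecast, take $\rho=1$. Suppose that one arbitrary test runs throughout, and that every other test is active in at most $n$ rounds. Then every round is $(1,n)$-sparse. The permanent test has error $\widetilde O(\sqrt n)$, although its weight may be of order $T$.

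### C. Optimality

Algorithm 1 guarantees $|R_i|\le L\sqrt{\tau_i}$ with $L=O(\sqrt{\ln(2dT)})$. Among forecasters with a guarantee of this kind, the term $T^{1-\gamma}n^\gamma$ is optimal up to logarithms, for each fixed $k$ and polynomially many tests.

As in [Ji and Gu(2026)], the adversary feeds the running bias back into the game and expands its square. Here the feedback must pass through sparse tests, so we transmit the bias one digit at a time. A *constant* test is one that does not depend on the forecast, although it may vary with $t$.

**Theorem 3.6:** Let $k\ge1$ and $1\le n\le T$ be integers, let $L\ge1$, and let $d\ge(k+2)T/n$. Consider the sequences of length $T$ with constant tests in which every round is $(k,n)$-sparse. Suppose that a deterministic forecaster has $|R_i|\le L\sqrt{\tau_i}$ for every $i$ on all of them. Then, with $\gamma=3^{1-k}$, on one of them

$$|R_1|\ge\frac{\sqrt{T^{1-\gamma}n^\gamma}}{40kL}.$$

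*Proof:* Let $B$ be the claimed bound, and suppose that $|R_1|<B$ on all these sequences. Any prefix can be padded with rounds in which no test is active, so this inequality also holds at every earlier time. Put

$$V=\frac T{(20kL)^2},\qquad h_j=\sqrt V\,(n/T)^{3^{j-k}/2}\quad(1\le j\le k).$$

The $h_j$ are nonincreasing, with $h_1=2B$, $h_{j+1}=h_j^3/V$ and $h_k=\sqrt{Vn/T}$.

Let test 1 equal $1$ in every round. Then $Q_t=B+r_1+\dots+r_t$ stays in $(0,h_1)$. Repeated division with remainder gives

$$Q_{t-1}=\sum_{j=1}^{k-1}\kappa_{t,j}h_{j+1}+\xi_th_k, \tag{8}$$

with integers $0\le\kappa_{t,j}<h_j/h_{j+1}$ and with $\xi_t\in[0,1)$. We use two further kinds of tests.

- For each $j<k$ and each positive integer $\kappa<h_j/h_{j+1}$, a *digit test* is the indicator of $\kappa_{t,j}=\kappa$.
- Cut time into $\lceil T/n\rceil\le2T/n$ blocks of at most $n$ rounds. Each block has a *block test*, equal to $\xi_t$ during the block and to zero elsewhere.

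Every round is $(k,n)$-sparse. Since $h_1/h_k\le\sqrt{T/n}$, we have used at most $1+(k-1)\sqrt{T/n}+2T/n\le d$ tests. The rest are set to zero.

Let the outcomes be independent fair bits, so that $\mathbb E\,r_t^2\ge1/4$. Summing $Q_t^2-Q_{t-1}^2=2Q_{t-1}r_t+r_t^2$ gives

$$\frac T4\le3B^2+2\left|\mathbb E\sum_tQ_{t-1}r_t\right|. \tag{9}$$

Take any group of at most $M$ tests, no two of which are active together. A test that is active in $T_i\ge1$ rounds has $\tau_i\le2T_i$, and a test that is never active has no error. By hypothesis and Cauchy–Schwarz, the absolute errors in the group sum to at most $L\sqrt{2MT}$.

Applied to the digit tests in position $j$, this gives

$$\left|\sum_t\kappa_{t,j}h_{j+1}r_t\right|\le h_jL\sqrt{2Th_j/h_{j+1}}=L\sqrt{2VT}.$$

Applied to the block tests, it gives

$$\left|\mathbb E\sum_t\xi_th_kr_t\right|\le h_kL\sqrt{4T^2/n}=2L\sqrt{VT}. \tag{10}$$

Now substitute (8) into (9) and use $B^2\le V/4$:

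$$\frac T4\le\frac{3V}4+4kL\sqrt{VT}\le\frac{3T}{1600}+\frac T5 .$$

This is a contradiction. ■

## IV. Calibrating on Subsequences

We return to inputs $x_t\in\{0,1\}^d$ and tests $f_{t,i}\equiv x_{t,i}$. Let $T_i$ be the length of subsequence $i$. Say that the inputs have *overlap* $k$ if each $x_t$ has at most $k$ ones.

**Corollary 4.1:** On inputs of overlap $k$, Algorithm 1 has excess square loss at most $2T^\rho$, and for every $i$

$$\left|\sum_{t=1}^Tx_{t,i}(\widehat y_t-y_t)\right|=O\Big(\sqrt{\ln d+\ln\ln(8T)}\;\min\Big\{\sqrt{T_i},\ T^{(1-\rho3^{1-k})/2}\ln^5(2T)\Big\}\Big).$$

The implied constant is absolute, and the algorithm is told neither $k$ nor $T$.

*Proof:* Every round is $(k,T^{1-\rho})$-sparse and $\tau_i=T_i+1$, so Theorem 3.5 applies. If $T_i=0$, the error is zero. ■

For $\rho=1$ and $k=1,2,3,4$, the exponents of $T$ are $0$, $1/3$, $4/9$ and $13/27$.

We can also keep the accuracy of regression. Take $z_t$ to be the clipped forecast of online ridge regression. Its regret bound against linear predictors [Azoury and Warmuth(2001)] then holds for our forecasts, with an extra $2T^\rho$. Any $\rho>0$ buys a polynomial improvement over bias $\sqrt T$.

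### A. The Price in Square Loss

This exchange between loss and bias is also optimal. For $\rho=1$ the loss hypothesis below is vacuous, so the theorem includes the optimality of the exponent $(1-3^{1-k})/2$.

**Theorem 4.2:** Let $\rho\in[0,1]$, $L\ge1$ and $d\ge kT^{\rho/2}$. Suppose that, on all sequences of length $T$ and overlap $k$, a deterministic forecaster has $|R_i|\le L\sqrt{T_i+1}$ for every $i$. Suppose also that its square loss on these sequences exceeds that of the constant forecast $1/2$ by at most $2T^\rho$. Then on one of them

$$|R_1|\ge\frac{T^{(1-\rho3^{1-k})/2}}{40kL}.$$

*Proof:* Repeat the proof of Theorem 3.6 with $n=T^{1-\rho}$ and without the block tests. The integrality of $n$ is then not needed. The remaining tests are indicators with overlap $k$, and there are at most $k\sqrt{T/n}\le d$ of them. Only (10) needs a new argument.

With fair outcomes, the expected excess loss is $\mathbb E\sum_t(\widehat y_t-\frac12)^2$, so this quantity is at most $2T/n$. Both $\xi_t$ and $\widehat y_t$ are determined before $y_t$ is drawn. By Cauchy–Schwarz,

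$$\left|\mathbb E\sum_t\xi_th_kr_t\right|=h_k\left|\mathbb E\sum_t\xi_t\big(\widehat y_t-\tfrac12\big)\right|\le h_k\sqrt{2T^2/n}\le2L\sqrt{VT}.\qquad■$$

## V. Why Not for All Test Functions?

A sparse round requires the frequent tests to be few and also to coincide. The second requirement cannot be dropped. Take just two tests, $1$ and $Q_{t-1}/(2B)$, with $Q_t$ as in the proof of Theorem 3.6. If both errors always stayed below $B$, then (9) would give $T/4\le7B^2$. So two unrestricted tests already force error $\sqrt T/6$, and any improvement on the square root must use some structure.

Our results have two limitations. The constant and the power of $\log T$ in Theorem 3.5 are large, so the gain over the square root is asymptotic. Also, Theorems 3.6 and 4.2 use polynomially many tests, and they apply only to forecasters that keep a square root bound on each test. Within that class, the powers of $T$ and $n$ are determined for every fixed $k$.

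## References

[Ajtai et al.(1998)] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts. Fairness in scheduling. *Journal of Algorithms*, 29, 1998.

[Altschuler and Tikhomirov(2026)] D. J. Altschuler and K. Tikhomirov. Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.

[Azoury and Warmuth(2001)] K. S. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3), 2001.

[Bansal et al.(2026)] N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram. The cube-root phenomenon in online carpooling. arXiv:2609.21348, 2026.

[Bárány(1979)] I. Bárány. On a class of balancing games. *Journal of Combinatorial Theory, Series A*, 26, 1979.

[Chernov and Vovk(2010)] A. Chernov and V. Vovk. Prediction with advice of unknown number of experts. *UAI*, 2010.

[Farina and Perdomo(2026)] G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

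[Foster and Kakade(2006)] D. P. Foster and S. M. Kakade. Calibration via regression. *IEEE Information Theory Workshop*, 2006.

[Gupta et al.(2022)] V. Gupta, C. Jung, G. Noarov, M. M. Pai, and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. *ITCS*, 2022.

[Hoeffding(1963)] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

[Ji and Gu(2026)] K. Ji and Q. Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097, 2026.

[Koolen and van Erven(2015)] W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

[Lu et al.(2026)] J. Lu, G. Noarov, and A. Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305, 2026.

[Noarov et al.(2023)] G. Noarov, R. Ramalingam, A. Roth, and S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

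[Spencer(1977)] J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 23, 1977.

[Vovk(2007)] V. Vovk. Defensive forecasting for optimal prediction with expert advice. arXiv:0708.1503, 2007.

[Vovk et al.(2005)] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[Wengiel(2026)] N. Wengiel. Online discrepancy of sparse random vectors over long horizons. arXiv:2610.34410, 2026.
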